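\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,times,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Prob{\mathbb{P}}

\title{Unimodality and Dimension Govern the Scale Asymmetry\\
of Proper Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic forecast can be too flat or too sharp, and a proper loss need
not charge the same for the two mistakes. Buchweitz, Romano, and Tibshirani
determined which mistake is cheaper under several standard losses. Their theorem
on scale families requires the forecast to be an exact rescaling of the target
distribution, and it does not cover logarithmic loss. We address both
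limitations. Measuring errors from the best available scale, we prove that
continuous ranked probability loss favors sharpness against \emph{every} target
if and only if the forecast is unimodal about the center of scaling. For
symmetric forecasts with unimodal projections, energy loss has the same property
in any dimension when its exponent is at least one. For smaller exponents, no
forecast with a bounded density has it. We then prove that logarithmic loss
favors flatness in every log-concave scale family centered at its mode in
dimensions one, two, and three, and that this is false in every higher
dimension. The preference holds in all dimensions at once exactly when the scale
is off by a factor of at least $\sigma_0\approx3.513$, where
$\sigma_0-1=2\log\sigma_0$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Probabilistic forecasts are usually fitted and ranked with proper loss
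functions, under which the true distribution of the target has the smallest
expected loss \citep{gneiting2007}. Propriety is silent on the comparison of two
wrong forecasts, although this is the comparison that an evaluation nearly always
makes. A basic instance is the choice between a forecast that is too wide by a
factor $\sigma$ and one that is too narrow by that factor.

\citet{buchweitz2025} showed that the outcome depends systematically on the
loss. Write $\ell(F,G)$ for the expected loss of a forecast $F$ under a target
distribution $G$, write $F_s$ for the law of $sX$ when $X\sim F$, and define the
\emph{gap}
\[
\Delta_\sigma(F,G)=\ell(F_\sigma,G)-\ell(F_{1/\sigma},G),\qquad\sigma>1.
\]
A positive gap means that the sharper forecast wins. Their Theorem 1 states that
$\Delta_\sigma(G,G)$ is positive for continuous ranked probability (CRP) and
energy losses, negative for quadratic and Dawid--Sebastiani (DS) losses, and
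zero for spherical loss.

Two questions remain. The first concerns misspecification. The theorem takes
$F=G$, and its central step exchanges the roles of forecast and target, which is
of no help when their shapes differ. The experiments in that paper nevertheless
show similar preferences on real forecasts. When are these preferences
guaranteed? The second question concerns logarithmic loss, which
\citeauthor{buchweitz2025} treat through exponential families. It favors
flatness in most of their scale examples, but it is neutral in the Cauchy family
and favors sharpness in the inverse gamma family. Is there a natural
nonparametric class on which its direction is fixed?

\subsection{Summary of main results}

If the forecast has the wrong shape then no scale is correct, and the natural
reference is the scale with the least expected loss. We say that $F$ is
\emph{tuned} to $G$ if $s\mapsto\ell(F_s,G)$ has a finite global minimum over
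$s>0$ at $s=1$. Whenever a best scale exists, this is only a normalization. By
propriety it includes the case $F=G$. Our first theorem decides, loss by loss,
whether the known sign of the gap survives when the target is unrestricted.
Definitions and moment conditions are in Section \ref{sec:preliminaries}.

\medskip
\begin{theorem}[Arbitrary target]
\label{thm:arbitrary}
Let $F$ be a distribution on $\R^n$ other than the point mass at zero, with
$n=1$ for CRP and DS losses. Let $\mathcal T$ be the set of pairs $(G,\sigma)$
such that $F$ is tuned to $G$ and $\sigma>1$.
\begin{enumerate}[label=(\alph*)]
\item For CRP loss, $\Delta_\sigma(F,G)\geq0$ throughout $\mathcal T$ if and
  only if $F$ is unimodal about zero. The inequality is strict if $F$ has a
  density that is strictly increasing on $(-\infty,0)$ and strictly decreasing
  on $(0,\infty)$.
\item For energy loss, suppose all one-dimensional projections of $F$ are
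  unimodal about zero. If $\beta=1$, then $\Delta_\sigma(F,G)\geq0$ throughout
  $\mathcal T$. If $1<\beta<2$ and $F$ is symmetric, then
  $\Delta_\sigma(F,G)>0$ throughout $\mathcal T$.
\item For DS loss, $\Delta_\sigma(F,G)<0$ throughout $\mathcal T$.
\item For energy loss with $0<\beta<1$, if $F$ has a bounded density, then
  $\Delta_\sigma(F,G)<0$ somewhere in $\mathcal T$.
\item Suppose $F$ has a continuous density that is largest at zero. For
  quadratic loss, $\Delta_\sigma(F,G)>0$ somewhere in $\mathcal T$. For
  spherical loss, the gap takes both signs on $\mathcal T$.
\end{enumerate}
\end{theorem}
\smallskip

In parts (a)--(c) the target may be skewed, multimodal, discrete, or centered
away from the forecast. Part (b) applies to every symmetric log-concave forecast
and to centered multivariate $t$ forecasts with a finite $\beta$-moment. Parts
(d) and (e) show that the remaining conclusions of \citet{buchweitz2025} cannot
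be extended in this way. In particular, for a centered normal forecast, energy
loss favors sharpness against all targets exactly when $\beta\geq1$.

Our second theorem returns to the case $F=G$ and treats logarithmic loss. Let
$\sigma_0\approx3.513$ be the root of $\sigma-1=2\log\sigma$ in $(1,\infty)$.

\medskip
\begin{theorem}[Log-concave scale family]
\label{thm:logconcave}
Let $\ell$ be logarithmic loss.
\begin{enumerate}[label=(\alph*)]
\item Let $n\leq3$, and let $G$ have a log-concave density $g$ on $\R^n$ with
  $g(0)\geq e^{(n-3)/2}\sup g$. Then $\Delta_\sigma(G,G)<0$ for all $\sigma>1$.
\item Let $n\geq4$, and let $G$ have density proportional to
  $\exp(-(\|y\|-n)_+)$ on $\R^n$, which is log-concave and rotation invariant.
  Then $\Delta_\sigma(G,G)>0$ for all $\sigma>1$ close enough to $1$.
\item Fix $\sigma>1$. The inequality $\Delta_\sigma(G,G)<0$ holds in every
  dimension, for every log-concave density with a mode at zero, if and only if
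  $\sigma\geq\sigma_0$.
\end{enumerate}
\end{theorem}
\smallskip

The condition on $g(0)$ always holds when we scale about a mode. On the line it
also holds when we scale about the mean, because a univariate log-concave
density is at least $e^{-1}\sup g$ at its mean \citep{fradelizi1997}. Part (a)
therefore covers the logistic, Gumbel, skew-normal, and asymmetric Laplace
families under either centering. The last of these was examined numerically by
\citet{buchweitz2025}.

On the line, logarithmic loss also tolerates misspecification. Here it is the
target that we require to be unimodal.

\medskip
\begin{theorem}[Unimodal target]
\label{thm:unimodal}
Let $\ell$ be logarithmic loss, and let $F$ have a log-concave density $f$ on
$\R$ with $f(0)>0$. If $G$ is unimodal about zero and $F$ is tuned to $G$, then
\[
\Delta_\sigma(F,G)\leq-\big(\sigma-1/\sigma-2\log\sigma\big)<0
\quad\text{for all $\sigma>1$}.
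\]
The first inequality is an equality when $F$ is a centered Laplace distribution.
\end{theorem}

\subsection{Structure of this paper}

Section \ref{sec:preliminaries} fixes notation and recalls the classical facts
that we use. Section \ref{sec:main} contains the proofs, beginning with the
positive and negative parts of Theorem \ref{thm:arbitrary} and continuing with
logarithmic loss. Section \ref{sec:discussion} gives a consequence for finite
data sets and lists some open questions.

\subsection{Related literature}

The closest work is \citet{buchweitz2025}, from which we take the question and
the comparison of $\sigma$ with $1/\sigma$. Their Lemma 4 signs the gap in an
exponential family with log-partition function $A$ through the monotonicity of
$u^3A''(u)$. Our Lemma \ref{lem:comparison} is a version of that criterion with a
general exponent. Their results also cover cases outside ours, such as $F=G$ with
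a multimodal shape, and gamma densities that vanish at zero.

Preferences of losses among imperfect forecasts were studied by
\citet{machete2013} and, for point forecasts, by \citet{patton2020}.
\citet{resin2024} split the Cram\'er distance into shift and dispersion terms.
\citet{bolin2023} examine how a loss changes when forecast and target are
rescaled together, and \citet{waghmare2025} survey proper losses broadly.

\citet{nielsen2019} proved that Kullback--Leibler divergence is symmetric in the
Cauchy scale family, and gave an integral condition for such symmetry.
\citet{audenaert2013} bounded the size of the asymmetry of relative entropy,
whereas our concern is its sign. Comparing a log-concave density with one whose
logarithm is linear along rays, as Lemma \ref{lem:ray} does implicitly, is a
familiar theme in convex geometry and information theory; see, for example,
\citet{fradelizi2016}. We know of no earlier result that characterizes the sign
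of the CRP gap over arbitrary targets, or that identifies the thresholds in
Theorems \ref{thm:arbitrary} and \ref{thm:logconcave}.

\section{Preliminaries}
\label{sec:preliminaries}

Throughout, $X,X'\sim F$ and $Y\sim G$ are independent, $\|\cdot\|$ is the
Euclidean norm, $x_+=\max(x,0)$, and $\delta_y$ is the point mass at $y$. We set
$\ell(F,G)=\E\ell(F,Y)$, and we always write $t=\log\sigma>0$. A forecast is
\emph{symmetric} if $X$ and $-X$ have the same law.

\subsection{Loss functions}

\textbf{Energy and CRP losses.} For an exponent $\beta\in(0,2)$, energy loss is
\[
\ell(F,y)=\E\|X-y\|^\beta-\tfrac12\E\|X-X'\|^\beta,
\]
and CRP loss is the case $n=\beta=1$. Forecasts and targets are assumed to have
finite $\beta$-moments. On this class the loss is strictly proper
\citep{gneiting2007}, so $\ell(F,0)>\ell(\delta_0,0)=0$ when $F\neq\delta_0$.

\textbf{DS loss.} For a real forecast with finite positive variance, and targets
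with a finite second moment,
\[
\ell(F,y)=\log\Var(X)+(y-\E X)^2/\Var(X).
\]

\textbf{Quadratic, spherical, and logarithmic losses.} For a forecast with
density $f$, these are respectively
\[
\ell(F,y)=\|f\|_2^2-2f(y),\qquad \ell(F,y)=-f(y)/\|f\|_2,\qquad
\ell(F,y)=-\log f(y).
\]
For the first two, forecasts and targets are assumed to have square integrable
densities. Expected logarithmic loss may be $+\infty$, and the negative gaps in
Theorems \ref{thm:logconcave} and \ref{thm:unimodal} may accordingly be
$-\infty$.

For each of these losses, rescaling forecast and target by a common factor
changes the expected loss by an increasing affine map. Hence, if $s$ minimizes
$\ell(F_s,G)$, then $F$ is tuned to $G_{1/s}$, and $\Delta_\sigma(F,G_{1/s})$ has
the sign of $\ell(F_{\sigma s},G)-\ell(F_{s/\sigma},G)$. In counterexamples we
may therefore let the minimizer lie anywhere.

\subsection{Background on shape constraints}

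A law on $\R$ is \emph{unimodal about zero} if, apart from a possible atom at
zero, it has a density that is nondecreasing on $(-\infty,0)$ and nonincreasing
on $(0,\infty)$. Khintchine's theorem says that these are exactly the laws of
products $UZ$, with $U$ uniform on $[0,1]$ and $Z$ an independent real random
variable \citep[Chapter 1]{dharmadhikari1988}. For a symmetric law we may instead
take $U$ uniform on $[-1,1]$ and $Z\geq0$.

A density $g$ is \emph{log-concave} if $-\log g$ is convex with values in
$(-\infty,\infty]$. Such a density is bounded by $Ce^{-c\|y\|}$ for some
$C,c>0$, and so has finite entropy. For a convex function of one variable, a
prime denotes the right derivative.

\section{Main results}
\label{sec:main}

\subsection{Preferences that hold for every target}

The argument starts from an identity that compares a symmetric difference with
the derivative at its midpoint.

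\medskip
\begin{lemma}
\label{lem:comparison}
Let $\beta>0$, let $\psi$ have an absolutely continuous derivative on $[-t,t]$,
and set $\kappa=\psi''-\beta^2\psi$. Then
\[
\psi(t)-\psi(-t)-\frac{2\sinh(\beta t)}{\beta}\psi'(0)
=\int_0^t\frac{\sinh(\beta(t-u))}{\beta}\big(\kappa(u)-\kappa(-u)\big)\,du.
\]
\end{lemma}

\begin{proof}
The function $\chi(u)=\psi(u)-\psi(-u)$ solves
$\chi''-\beta^2\chi=\kappa(u)-\kappa(-u)$, with $\chi(0)=0$ and
$\chi'(0)=2\psi'(0)$. Substitute this into the integral and integrate by parts
twice.
\end{proof}

The right side is nonnegative when $\kappa$ is nondecreasing. Unimodality
provides this monotonicity.

\medskip
\begin{lemma}
\label{lem:unimodal}
Let $X$ be real and unimodal about zero, and let $\sigma>1$. In each of the cases
below, $m$ is differentiable at $1$ and
\begin{equation}
\label{eq:key}
m(\sigma)-m(1/\sigma)\geq\frac{\sigma^\beta-\sigma^{-\beta}}{\beta}\,m'(1).
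\end{equation}
\begin{enumerate}[label=(\roman*)]
\item $\beta=1$ and $m(s)=\E\phi(sX)$, where $\phi:\R\to[0,\infty]$ is convex,
  $\phi(0)<\infty$, and $m(\sigma)<\infty$.
\item $1<\beta<2$ and $m(s)=\E|sX-y|^\beta$, where $y\in\R$ and $X$ is symmetric
  with a finite $\beta$-moment. Here \eqref{eq:key} is strict if $y\neq0$ and
  $\Prob(X\neq0)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X=UZ$ as in Khintchine's theorem, and let $m_z$ be the function $m$
computed conditionally on $Z=z$. Each $m_z$ is convex, so its difference
quotients near $1$ lie between those at $1/\sigma$ and $\sigma$, which are
integrable in $z$. By dominated convergence it suffices to treat each $m_z$.

(i) For almost every $z$ we have $m_z(\sigma)<\infty$, so that $k(w)=\phi(wz)$ is
finite and convex on $[0,\sigma)$, and $m_z(s)=s^{-1}\int_0^sk(w)\,dw$. The
function $\psi(u)=m_z(e^u)$ satisfies $\psi'+\psi=k(e^u)$. Therefore, almost
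everywhere,
\begin{equation}
\label{eq:kappa}
\kappa(u)=\psi''(u)-\psi(u)=wk'(w)-k(w),\qquad w=e^u.
\end{equation}
This is minus the intercept of the tangent to $k$ at $w$, and it is nondecreasing
by convexity. Lemma \ref{lem:comparison} gives \eqref{eq:key} for $m_z$ with any
$\sigma'\in(1,\sigma)$ in place of $\sigma$, and we let $\sigma'\uparrow\sigma$.

(ii) Take $U$ uniform on $[-1,1]$ and $z\geq0$. If $z=0$ or $y=0$, then $m_z$ is
a constant or a multiple of $s^\beta$, and equality holds. Otherwise
$m_z(s)=|y|^\beta\Psi(sz/|y|)$, where
\[
\Psi(s)=\E|sU-1|^\beta
=\frac{(s+1)^{\beta+1}+\sign(s-1)|s-1|^{\beta+1}}{2(\beta+1)s}.
\]
As $\beta>1$, the function $\Psi$ is twice continuously differentiable on
$(0,\infty)$. By Lemma \ref{lem:comparison}, it is enough to show that
$\mathcal D\Psi$ is strictly increasing, where
$\mathcal D=(s\,d/ds)^2-\beta^2$. Since $\mathcal Ds^a=(a^2-\beta^2)s^a$, the
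binomial series gives
\[
\mathcal D\Psi(s)=
\begin{cases}
\displaystyle-\beta^2+\sum_{j\geq1}\frac{4j^2-\beta^2}{2j+1}
\binom{\beta}{2j}s^{2j}, & s<1,\\[3ex]
\displaystyle\sum_{j\geq1}\frac{4j(j-\beta)}{\beta+1}
\binom{\beta+1}{2j}s^{\beta-2j}, & s>1.
\end{cases}
\]
In the first sum all coefficients and exponents are positive. In the second, the
binomial coefficient is positive for $j=1$ and negative for $j\geq2$, while
$j-\beta$ has the opposite signs. All coefficients and exponents in that sum are
thus negative. So $\mathcal D\Psi$ is strictly increasing on both sides of $1$,
and it is continuous at $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arbitrary}(a)--(c)]
\emph{Sufficiency in (a), and part (b).} Let $L(s)=\ell(F_s,G)$. For $\omega$
uniform on the unit sphere and independent of $X,Y$, rotation invariance gives a
constant $C>0$ such that
\[
L(s)=C\,\E|s\langle\omega,X\rangle-\langle\omega,Y\rangle|^\beta
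-\tfrac12s^\beta\,\E\|X-X'\|^\beta.
\]
Apply Lemma \ref{lem:unimodal} to the first term conditionally on $(\omega,Y)$,
using $\phi(x)=|x-\langle\omega,Y\rangle|$ if $\beta=1$. Convexity again lets us
differentiate under the expectation. The second term satisfies \eqref{eq:key}
with equality. Consequently, for every target,
\begin{equation}
\label{eq:gap}
\Delta_\sigma(F,G)\geq\frac{\sigma^\beta-\sigma^{-\beta}}{\beta}\,L'(1).
\end{equation}
If $F$ is tuned to $G$, then $L'(1)=0$ and the gap is nonnegative.

For strictness, note that $G\neq\delta_0$, because
$\ell(F_s,0)=s^\beta\ell(F,0)$ has no minimizer. So for almost every $\omega$,
each of $\langle\omega,X\rangle$ and $\langle\omega,Y\rangle$ is nonzero with
positive probability, and Lemma \ref{lem:unimodal}(ii) settles the case
$\beta>1$. For CRP loss we have $k(w)=|wz-y|$ in \eqref{eq:kappa}, and $\kappa$
jumps by $2|y|$ at $w=y/z$. The gap is therefore positive whenever
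$\Prob(1/\sigma<Y/Z<\sigma)>0$. The density of $X=UZ$ at $x\neq0$ is
$\E[|Z|^{-1};Z/x>1]$. Its strict monotonicity forces $Z$ to charge every open
interval, which makes this probability positive.

\emph{Necessity in (a).} Suppose the gap is nonnegative throughout $\mathcal T$.
After a reflection we may assume $\E X\geq0$, so that
$c=\E X+\frac12\E|X-X'|>0$. The function
\[
s\mapsto\ell(F_s,y)=y-cs+2\E(sX-y)_+
\]
is convex. It is differentiable at $1$ if $y=0$ or if $y$ is not an atom of $F$.
For such $y$, call the derivative $B(y)$, and for fixed $\sigma>1$ let
\[
A(y)=\Delta_\sigma(F,\delta_y)-(\sigma-1/\sigma)B(y).
\]
Then $A(0)=0$ and $B(0)=\ell(F,0)>0$, while $A(y)\to0$ and $B(y)\to-c$ as
$y\to\infty$.

Fix a non-atom $y$. Take $y'=0$ if $B(y)\leq0$, and take $y'$ to be a large
non-atom otherwise. In both cases
$\lambda=B(y')/(B(y')-B(y))$ lies in $(0,1]$, and
$\lambda B(y)+(1-\lambda)B(y')=0$. By convexity $F$ is tuned to
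$\lambda\delta_y+(1-\lambda)\delta_{y'}$, whence
$\lambda A(y)+(1-\lambda)A(y')\geq0$. In the first case this gives $A(y)\geq0$.
In the second it does so on letting $y'\to\infty$, since $\lambda$ has a positive
limit.

Put $h(z)=\E|e^zX-1|$. With $y=e^{-z}$, we have shown that for every $t>0$ and
almost every $z$,
\[
h(z+t)-h(z-t)-2\sinh(t)\,h'(z)=A(y)/y\geq0.
\]
Multiply by $3/t^3$ and let $t\to0$. This yields $h'''-h'\geq0$ in the sense of
distributions, so $e^z(h''-h')$ is a nondecreasing function. Now
$h'(z)-h(z)=1-2\Prob(X\leq e^{-z})$ almost everywhere. It follows that $F$ has a
density $f$ on $(0,\infty)$ with $2f(e^{-z})=e^z(h''-h')(z)$, and hence $f$ is
nonincreasing there. The same argument with $h(z)=\E|e^zX+1|$ handles
$(-\infty,0)$.

\emph{Part (c).} Up to a constant, $\ell(F_s,G)=2\log s+a/s^2-2b/s$, where
$a=\E Y^2/\Var(X)\geq0$ and $b=\E X\,\E Y/\Var(X)$. Stationarity at $s=1$ means
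$b=a-1$, and then
\[
\Delta_\sigma(F,G)=-4(\sinh t-t)-2a(\sinh2t-2\sinh t)<0.\qedhere
\]
\end{proof}

\subsection{Preferences that some target reverses}

Two of our counterexamples place part of the target mass very near zero or very
far from it. The next lemma lets us work with the limiting expected loss.

\medskip
\begin{lemma}
\label{lem:stability}
Let $K,K_1,K_2,\dots$ be continuous on $(0,\infty)$, with $K_j\geq K$ and
$K_j\to K$ locally uniformly. Assume the lower limits of $K$ at $0$ and $\infty$
exceed $\inf K$. If each minimizer $v$ of $K$ satisfies $K(\tau v)<K(v/\tau)$ for
some $\tau>1$, then some $K_j$ has a minimizer with the corresponding property.
The same is true with this inequality reversed.
\end{lemma}

\begin{proof}
We have $\inf K_j\to\min K$. Since $K_j\geq K$, for large $j$ the function $K_j$
has a minimizer $v_j$ in a fixed compact set. A subsequence of $v_j$ converges to
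a minimizer $v$ of $K$. By locally uniform convergence, the strict inequality for
$K$ at $v$ passes to $K_j$ at $v_j$ along this subsequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arbitrary}(d)]
Let $k_y(x)=\frac12(\|x+y\|^\beta+\|x-y\|^\beta)-\|x\|^\beta$. Subadditivity
gives $|k_y(x)|\leq\|y\|^\beta$, and Taylor's theorem gives
$|k_y(x)|\leq C\|y\|^2\|x\|^{\beta-2}$ for $\|x\|\geq2\|y\|$. As $\beta<1$, the
ratio $|k_y(x)|/\|y\|^{2\beta}$ is at most $C'\|x\|^{-\beta}$, and for $x\neq0$
it tends to zero as $y\to0$. A bounded density ensures
$\E\|X\|^{-\beta}<\infty$, so $\E k_y(X)=o(\|y\|^{2\beta})$. Fix a unit vector
$\omega$ and define
\[
N(v)=\E k_\omega(v^{1/\beta}X),\qquad v\geq0.
\]
This function is continuous and $N(0)=1$. Since $N(v)=v\,\E k_y(X)$ with
$y=v^{-1/\beta}\omega$, we have $vN(v)\to0$ as $v\to\infty$.

Choose $a\in(0,1)$ with $N>2/3$ on $[0,a]$ and $N<1/3$ on $[1/a,\infty)$. Let
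$K(v)=N(v)+\epsilon v$. For small $\epsilon>0$ we have $\inf K<2/3$, so $K$ has
the boundary behavior required in Lemma \ref{lem:stability}, and each minimizer
$v$ exceeds $a$. From $K(v)\leq K(v/2)$ we get
\[
\epsilon v^2\leq2v\big(N(v/2)-N(v)\big).
\]
The right side is less than $a^3/3$ beyond some $v_1$ that does not depend on
$\epsilon$. If also $\epsilon v_1^2<a^3/3$, then every minimizer has
$\epsilon v^2<a^3/3$. For $\tau=v/a^3>1$ we have $\tau v>1/a$, and thus
\[
K(\tau v)<1/3+\epsilon v^2/a^3<2/3<K(a^3)=K(v/\tau).
\]

It remains to approximate $K$ by expected losses. Let $\mu=\E\|X\|^\beta$ and
$\nu=\frac12\E\|X-X'\|^\beta$, so that $0<\nu<\mu$. Require $\epsilon<\mu-\nu$,
and set $\lambda=\nu/(\mu-\epsilon)\in(0,1)$. With $W$ standard normal in $\R^n$,
let the target be uniform on $\{\omega,-\omega\}$ with probability $\lambda$, and
equal to $jW$ otherwise. In terms of $v=s^\beta$, the expected loss of $F_s$ is a
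constant plus
\[
\lambda K(v)+(1-\lambda)\,j^\beta\,\E\rho(sX/j),\qquad
\rho(x)=\E\|x-W\|^\beta-\E\|W\|^\beta.
\]
We have $\rho\geq0$, because among balls of a given radius the centered one has
the largest normal measure \citep{anderson1955}. Also
$\rho(x)\leq\min(\|x\|^\beta,C\|x\|^2)$, by subadditivity and because $\rho$ is
smooth and even. By dominated convergence the second term tends to zero locally
uniformly as $j\to\infty$. Lemma \ref{lem:stability} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arbitrary}(e)]
Consider first any continuous $\varphi\geq0$ on $(0,\infty)$ that tends to zero
at both ends and has a positive maximum at $s_*$. Set
$\varphi_b(s)=\varphi(s)+\varphi(s/b)/2$. Every maximizer $s$ of $\varphi_b$ has
$\varphi(s)\geq\varphi(s_*)/2$, so it lies in a compact set that does not depend
on $b$. The scales $bs_*$ and $s^2/(bs_*)$ have geometric mean $s$. At the first,
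$\varphi_b\geq\varphi(s_*)/2$. At the second, $\varphi_b\to0$ as $b\to0$ or
$b\to\infty$, uniformly over the maximizers. Hence $-\varphi_b$ has a positive
gap about each of its minimizers, for some $\sigma$, when $b$ is small. It has a
negative gap when $b$ is large.

Let $H$ be uniform on $\{1\leq\|y\|\leq2\}$, let $f_s$ be the density of $F_s$,
and put $J(s)=\int f_s\,dH$. This is a positive multiple of
$\Prob(1\leq s\|X\|\leq2)$ and is at most $f(0)s^{-n}$. Both $J(s)$ and
$s^{n/2}J(s)$ are therefore admissible choices of $\varphi$. Moreover
$\int f_s\,dH_b=b^{-n}J(s/b)$.

For spherical loss take $\varphi(s)=s^{n/2}J(s)$. Then
$\ell(F_s,H_b)=-b^{-n/2}\varphi(s/b)/\|f\|_2$. Under a suitable mixture of $H$
and $H_b$, the expected loss is a positive multiple of $-\varphi_b(s)$, and both
signs occur.

For quadratic loss take $\varphi=J$ and $b$ small. Choose a mixture $\tilde H$ of
$H$ and $H_b$ with $\int f_s\,d\tilde H=C\varphi_b(s)$, where $C>0$. Let
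$\lambda=\|f\|_2^2/(2f(0))\leq1/2$ and $G=\lambda H_{1/j}+(1-\lambda)\tilde H$.
Then
\[
\ell(F_s,G)=-2(1-\lambda)C\varphi_b(s)
+2\lambda s^{-n}\int\big(f(0)-f(y/(js))\big)\,dH(y).
\]
The last term is nonnegative and tends to zero locally uniformly as
$j\to\infty$, so Lemma \ref{lem:stability} applies.
\end{proof}

\subsection{Log-concave scale families}

We analyze logarithmic loss one ray at a time. Define
\[
q(x)=x\coth(x/2)-2,\qquad q(0)=0.
\]
This function is smooth, even, and positive away from zero. It is strictly
convex, since $q''(x)=q(x)/(2\sinh^2(x/2))$, and so it increases on $[0,\infty)$.
Let $T_n$ be a positive random variable with
\[
\Prob(T_n>x)=(1+x/n)^ne^{-x},\qquad x\geq0.
\]
The main step reduces the problem for all convex potentials to a single
inequality about $T_n$.

\medskip
\begin{lemma}
\label{lem:ray}
Let $V:[0,\infty)\to[0,\infty)$ be convex with $V(0)\leq c$. Let $R>0$ have
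density proportional to $r^{n-1}e^{-V(r)}$, and suppose $\E V(\sigma R)<\infty$.
Then
\[
D=\E V(\sigma R)-\E V(R/\sigma)-2nt
\]
is positive under either of these conditions:
\begin{enumerate}[label=(\roman*)]
\item $\E q(tT_n)>q((n+c)t)$;
\item $c=0$ and $\sigma\geq\sigma_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By convexity, $V(r)$ and $V(r/\sigma)$ are at most $V(0)+V(\sigma r)$, so
$V(R)$ and $V(R/\sigma)$ are integrable.

(i) Let $p(z)\propto\exp(nz-V(e^z))$ be the density of $\log R$, and define
\[
\xi(z)=V(\sigma e^z)-V(e^z),\qquad w(z)=\frac{\xi(z)}{t}-n,\qquad
P(z)=\int_z^{z+t}p(u)\,du.
\]
Then $p(z+t)=p(z)e^{-tw(z)}$ and $P'(z)=p(z+t)-p(z)$, and $P$ vanishes at
$\pm\infty$. Adding and subtracting $\E V(R)$ gives
\begin{equation}
\label{eq:D}
D=\int tw(z)\big(p(z)+p(z+t)\big)\,dz
=-\int\big(q(tw)+2\big)P'\,dz=-\int q(tw)P'\,dz.
\end{equation}

Let $z_0$ maximize $P$. Then $w(z_0)=0$, that is, $\xi(z_0)=nt>0$. Convexity of
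$V$ shows that
\[
e^{-z}\xi(z)=\int_1^\sigma V'(ue^z)\,du
\]
is nondecreasing. It follows that $w<0$ on $(-\infty,z_0)$, and that $w$
increases strictly from $0$ to $\infty$ on $[z_0,\infty)$. It also follows that
the locally Lipschitz function $w$ satisfies $w'\geq w+n$ almost everywhere. We
bound the last integral in \eqref{eq:D} separately on the two sides of $z_0$.

On the left side $P'>0$. Since $rV'(r)\geq V(r)-V(0)\geq-c$, we have
$\xi\geq-ct$, so $|w|\leq n+c$ there. Thus
\begin{equation}
\label{eq:left}
-\int_{-\infty}^{z_0}q(tw)P'\,dz\geq-P(z_0)\,q((n+c)t).
\end{equation}

On the right side $P'<0$ and $\xi>0$. For $0\leq u\leq t$, convexity of $V$ and
of the exponential gives
\[
V(e^{z+u})-V(e^z)\leq\xi(z)\frac{e^u-1}{e^t-1}\leq\xi(z)\frac ut.
\]
Equivalently, $p(z+u)\geq p(z)e^{-uw(z)}$. Integration over $u$ yields
$P\geq p\,(1-e^{-tw})/w=-P'/w$. Together with $w'\geq w+n$, this shows that
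\[
-(\log P)'\leq w\leq\frac{ww'}{w+n}.
\]
Integrating from $z_0$ to $z$, we obtain
\[
P(z)/P(z_0)\geq(1+w(z)/n)^ne^{-w(z)}=\Prob(T_n>w(z)).
\]
If $\zeta$ has density $-P'/P(z_0)$ on $(z_0,\infty)$, then the left side equals
$\Prob(w(\zeta)>w(z))$. So $w(\zeta)$ is stochastically at least $T_n$, and
\begin{equation}
\label{eq:right}
-\int_{z_0}^\infty q(tw)P'\,dz\geq P(z_0)\,\E q(tT_n).
\end{equation}
The sum of \eqref{eq:left} and \eqref{eq:right} shows that $D>0$.

(ii) Integration by parts gives $\E[RV'(R)]=n$; the boundary term vanishes
because $V$ eventually grows at least linearly. By convexity and $V(0)=0$,
\[
V(\sigma r)-V(r)\geq(\sigma-1)rV'(r),\qquad
V(r)-V(r/\sigma)\geq(1-1/\sigma)V(r).
\]
As $\E V(R)>0$, we conclude that $D>n(\sigma-1-2\log\sigma)\geq0$.
\end{proof}

We next check condition (i) with $c=(3-n)/2$.

\medskip
\begin{lemma}
\label{lem:scalar}
The inequality $\E q(tT_n)>q((n+3)t/2)$ holds for all $t>0$ if $n\in\{1,2\}$, and
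for $0<t\leq4/3$ if $n=3$.
\end{lemma}

\begin{proof}
Integrating the tails gives $\E T_1=2$ and $\E T_2=5/2$, so the first claim is
the strict form of Jensen's inequality. This argument narrowly fails for $n=3$,
because $\E T_3=26/9<3$.

Instead, let $S$ take the values $3/2,\,3,\,6$ with probabilities
$5/12,\,5/12,\,1/6$. We claim that
\begin{equation}
\label{eq:order}
\E(T_3-x)_+\geq\E(S-x)_+\quad\text{for all $x\geq0$}.
\end{equation}
The right side takes the values $23/8,\,11/8,\,1/2,\,0$ at $x=0,\,3/2,\,3,\,6$.
It is linear between these points and vanishes after the last. The left side is
the convex function $e^{-x}(x^3+12x^2+51x+78)/27$, which lies above each of its
tangents. Three tangents suffice to prove \eqref{eq:order}:
\[
\begin{array}{cccc}
\text{interval}&\text{tangent point}&\text{tangent line}&
\text{values at the endpoints exceed}\\\hline
{[0,3/2]}&0&26/9-x&2.88,\ 1.38\\
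{[3/2,3]}&2&e^{-2}(486-125x)/27&1.49,\ 0.55\\
{[3,6]}&9/2&e^{-9/2}(13547-2250x)/144&0.52,\ 0
\end{array}
\]
Since $q(y)=\int_0^\infty(y-x)_+q''(x)\,dx$ for $y\geq0$, it follows that
$\E q(tT_3)\geq\E q(tS)$. Finally, the identities $q(2x)-q(x)=x\tanh(x/2)$ and
$\tanh x=(1+1/\cosh x)\tanh(x/2)$ give
\[
\E q(tS)-q(3t)=\frac t2\tanh\frac{3t}2-\frac{5t}8\tanh\frac{3t}4
=\frac t2\tanh\frac{3t}4\,\bigg(\frac1{\cosh(3t/2)}-\frac14\bigg).
\]
This is positive for $0<t\leq4/3$, as $\cosh2<4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logconcave}]
\emph{Part (a) and sufficiency in (c).} Let $V=\log(\sup g/g)$, a nonnegative
convex function on $\R^n$. We have $V(0)\leq c$, with $c=(3-n)/2$ in (a) and
$c=0$ in (c). Furthermore,
\[
-\Delta_\sigma(G,G)=\E V(\sigma Y)-\E V(Y/\sigma)-2nt,
\]
where $\E V(Y/\sigma)\leq V(0)+\E V(Y)<\infty$. If $\E V(\sigma Y)=\infty$ we are
done, so assume that it is finite.

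Given the direction $\omega=Y/\|Y\|$, the radius $R=\|Y\|$ has density
proportional to $r^{n-1}e^{-V(r\omega)}$. Almost surely
$\E[V(\sigma R\omega)\mid\omega]<\infty$. This forces $V(r\omega)<\infty$ for all
$r\geq0$, since otherwise $\sigma R$ would pass the end of the support with
positive conditional probability. We may thus apply Lemma \ref{lem:ray} to
$r\mapsto V(r\omega)$ and average over $\omega$. Condition (ii) gives sufficiency
in (c). Condition (i) and Lemma \ref{lem:scalar} give (a), except when $n=3$ and
$t>4/3$. In that case $c=0$ and $\sigma>e^{4/3}>3.79>\sigma_0$, so condition (ii)
applies.

\emph{Part (b).} For the stated density, $R=\|Y\|$ has density proportional to
$r^{n-1}e^{-(r-n)_+}$. The normalizing constant is $n^{n-1}(1+I_n)$, where
\[
I_n=\int_0^\infty(1+x/n)^{n-1}e^{-x}\,dx.
\]
With $b_n=n/(1+I_n)$, the density $p$ of $\log R$ satisfies, for $t\geq0$,
\[
p(\log n-t)=b_ne^{-nt},\qquad p(\log n+t)=b_ne^{-n(e^t-1-t)}.
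\]
Let $M(u)=\E(e^uR-n)_+$, so that $-\Delta_\sigma(G,G)=D(t)=M(t)-M(-t)-2nt$. We
have
\[
M'(u)=e^u\,\E[R;R>ne^{-u}],\qquad M''(u)=M'(u)+np(\log n-u).
\]
The integration by parts in Lemma \ref{lem:ray}(ii) gives $M'(0)=n$. Hence
$M''(0)=n(1+b_n)$ and $D(0)=D'(0)=0$. As $t\downarrow0$,
\[
D''(t)=M''(t)-M''(-t)=2n(1+b_n)t-n^2b_nt+o(t)=n\big(2-(n-2)b_n\big)t+o(t).
\]
It remains to see that $(n-2)b_n>2$. For $n=4$, we compute $I_4=71/32$ and
$b_4=128/103>1$. For $n\geq5$, the bound $1+x/n\leq e^{x/n}$ gives $I_n\leq n$,
so $(n-2)b_n\geq3\cdot5/6>2$.

\emph{Necessity in (c).} Use the same densities. Since
$(r-n)r^{n-1}e^{n-r}$ is the derivative of $-r^ne^{n-r}$, we have
$\E(R-n)_+=b_n$. From $(\sigma R-n)_+\leq\sigma(R-n)_++(\sigma-1)n$ and
$M(-t)\geq0$ we get
\[
D(t)/n\leq\sigma-1-2\log\sigma+\sigma/(1+I_n).
\]
The integrand of $I_n$ tends pointwise to $1$, so $I_n\to\infty$ by Fatou's
lemma. If $1<\sigma<\sigma_0$, the right side is negative for large $n$, and the
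gap is then positive.
\end{proof}

\subsection{Unimodal targets}

Lemma \ref{lem:unimodal} was applied above to the forecast. For logarithmic loss
we apply it to the target.

\begin{proof}[Proof of Theorem \ref{thm:unimodal}]
Let $\phi=\log(\sup f/f)$ and $m(s)=\E\phi(sY)$. Up to a constant,
$\ell(F_{1/s},G)=m(s)-\log s$, so
\[
\Delta_\sigma(F,G)=m(1/\sigma)-m(\sigma)+2\log\sigma.
\]
Both $m(0)$ and $m(1)$ are finite, and by convexity so is $m(1/\sigma)$. If
$m(\sigma)=\infty$, the gap is $-\infty$. Otherwise Lemma \ref{lem:unimodal}(i)
applies, and tuning gives $m'(1)=1$. Hence
$m(\sigma)-m(1/\sigma)\geq\sigma-1/\sigma$, which exceeds $2\log\sigma$ because
$\sinh t>t$. For a centered Laplace forecast $m$ is linear, so equality holds.
\end{proof}

\begin{remark}
Theorem \ref{thm:unimodal} does not extend to the plane, even for rotation
invariant log-concave laws. Let $G$ be uniform on the unit disk, and let
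$f(y)\propto\exp(-a(\|y\|-b)_+)$ with $1/4<b^3<1$ and $a=3/(1-b^3)$. The function
$s\mapsto\ell(F_{1/s},G)$ is convex. For $s>b$ it equals
$a(2s+b^3/s^2)/3-2\log s$ plus a constant, so $F$ is tuned to $G$. Yet
$\Delta_\sigma(F,G)=\frac29a(4b^3-1)t^3+O(t^5)$ is positive for small $t$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The asymmetries found by \citet{buchweitz2025} differ in how much they rely on a
correct model. For CRP loss, and for energy loss with exponent at least one, the
preference for sharpness can be certified from the shape of the forecast alone.
The behavior of quadratic loss, spherical loss, and energy loss with a smaller
exponent depends on the target as well. For logarithmic loss, log-concavity
determines the direction of the asymmetry only up to dimension three, unless the
error in scale is large.

\subsection{Averages over a data set}

Inequality \eqref{eq:gap} holds for point mass targets, and both of its sides are
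linear in $L$. It therefore survives averaging over forecast tasks. Consider any
finite list of unimodal forecasts with finite means, together with any realized
outcomes. Rescale each forecast about its own mode by a common factor $s$, and
let $\bar L(s)$ be the average CRP loss. Suppose $s^*$ minimizes $\bar L$. Since
$\bar L$ is convex, applying \eqref{eq:gap} at the scale $\sqrt{s_1s_2}$ gives
\[
\bar L(s_1)\leq\bar L(s_2)\quad\text{whenever $s_1<s_2$ and
$\sqrt{s_1s_2}\geq s^*$}.
\]
This is a deterministic statement, with no assumption on how the outcomes were
generated. The center of scaling matters: by Theorem \ref{thm:arbitrary}(a), the
guarantee over all targets is lost if a forecast is rescaled about a mean that is
not a mode.

\subsection{Open questions}

For energy loss, Theorem \ref{thm:arbitrary} identifies the critical exponent,
but we have shown the shape condition to be necessary only for CRP loss. We do
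not claim that the factor $e^{(n-3)/2}$ in Theorem \ref{thm:logconcave}(a) is
optimal. In particular, we do not know whether the conclusion holds in dimensions
two and three for all log-concave densities scaled about their mean.

\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{anderson1955}
T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric
convex set and some probability inequalities. \emph{Proceedings of the American
Mathematical Society}, 6:170--176, 1955.

\bibitem[Audenaert(2013)]{audenaert2013}
K.~M.~R. Audenaert. On the asymmetry of the relative entropy. \emph{Journal of
Mathematical Physics}, 54:073506, 2013.

\bibitem[Bolin and Wallin(2023)]{bolin2023}
D.~Bolin and J.~Wallin. Local scale invariance and robustness of proper scoring
rules. \emph{Statistical Science}, 38:140--159, 2023.

\bibitem[Buchweitz et~al.(2025)]{buchweitz2025}
E.~Buchweitz, J.~V. Romano, and R.~J. Tibshirani. Asymmetric penalties underlie
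proper loss functions in probabilistic forecasting. arXiv:2505.00937, 2025.

\bibitem[Dharmadhikari and Joag-Dev(1988)]{dharmadhikari1988}
S.~Dharmadhikari and K.~Joag-Dev. \emph{Unimodality, Convexity, and
Applications}. Academic Press, 1988.

\bibitem[Fradelizi(1997)]{fradelizi1997}
M.~Fradelizi. Sections of convex bodies through their centroid. \emph{Archiv der
Mathematik}, 69:515--522, 1997.

\bibitem[Fradelizi et~al.(2016)]{fradelizi2016}
M.~Fradelizi, M.~Madiman, and L.~Wang. Optimal concentration of information
content for log-concave densities. In \emph{High Dimensional Probability VII},
pages 45--60. Birkh\"auser, 2016.

\bibitem[Gneiting and Raftery(2007)]{gneiting2007}
T.~Gneiting and A.~E. Raftery. Strictly proper scoring rules, prediction, and
estimation. \emph{Journal of the American Statistical Association},
102:359--378, 2007.

\bibitem[Machete(2013)]{machete2013}
R.~L. Machete. Contrasting probabilistic scoring rules. \emph{Journal of
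Statistical Planning and Inference}, 143:1781--1790, 2013.

\bibitem[Nielsen(2019)]{nielsen2019}
F.~Nielsen. On the Kullback--Leibler divergence between location-scale
densities. arXiv:1904.10428, 2019.

\bibitem[Patton(2020)]{patton2020}
A.~J. Patton. Comparing possibly misspecified forecasts. \emph{Journal of
Business \& Economic Statistics}, 38:796--809, 2020.

\bibitem[Resin et~al.(2024)]{resin2024}
J.~Resin, D.~Wolffram, J.~Bracher, and T.~Dimitriadis. Shift-dispersion
decompositions of Wasserstein and Cram\'er distances. arXiv preprint, 2024.

\bibitem[Waghmare and Ziegel(2025)]{waghmare2025}
K.~Waghmare and J.~Ziegel. Proper scoring rules for estimation and forecast
evaluation. arXiv:2504.01781, 2025.

\end{thebibliography}
\end{document}
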